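# MULTIDIMENSIONAL DENSITY ESTIMATES UNDER POSITIVE DEPENDENCE: RANDOM NORMALIZING FACTORS WITHOUT THE CURSE OF DIMENSIONALITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $\beta$-Hölder density of $d$ independent variables can be estimated at the univariate rate, but the accuracy that can be certified from the data is only $n^{-\beta/(2\beta+d/2)}$. We show that this remaining curse of dimensionality disappears when the variables are associated. Under the hypothesis of independent blocks of sizes $k_1\ge k_2\ge\cdots$, the optimal random rate in total variation is $n^{-\beta/(2\beta+\kappa)}$, where

$$\kappa=k_1\vee\max_{j\ge2}\min\Big\{k_j+3,\ \frac{k_1+\dots+k_j}{2}\Big\}.$$

For mutual independence $\kappa=\min(4,d/2)$, although the minimax rate over associated densities is still $n^{-\beta/(2\beta+d)}$. One procedure is optimal for all partitions, with the exact dependence on the confidence level. Orthant dependence gives no such gain. For conditional independence hypotheses association is not enough, but total positivity is: it yields honest confidence balls and bands that adapt to the clique number of an unknown graph.

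**AMS Subject Classification:** 62G07; 62G10; 62G15; 60E15.

**Keywords:** density estimation, minimax theory, random normalizing factor, adaptive confidence sets, association, total positivity.

## 1 Introduction

A smooth density with independent coordinates can be estimated at the rate $n^{-\beta/(2\beta+1)}$. If independence is only a hypothesis, how much of this accuracy can the statistician certify? Yodé [21] answered this question with the random normalizing factors (RNF) of Lepski [14]. At confidence level $\alpha_n$, the best observable accuracy is $\{\sqrt{\log(2/\alpha_n)}/n\}^{2\beta/(4\beta+d)}$. The dimension is thus halved, and no procedure does better on the whole Hölder ball.

Is there a qualitative assumption that leaves the estimation problem $d$-dimensional, yet makes the certified rate free of $d$? We show that positive dependence is such an assumption, and we determine what three of its classical forms provide.

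### 1.1 Statistical setting

We observe independent copies $X_1,\dots,X_n$ of a vector $X=(X^{(1)},\dots,X^{(d)})$ with density $f$ on $[0,1]^d$, where $d\ge2$ is fixed. For $I\subset\{1,\dots,d\}$, we write $X^I$ for the subvector, $f_I$ for its density, and $S_I=\sum_{i\in I}X^{(i)}$.

Fix $\beta>0$ and $L>1$. Let $\|g\|_{C^\beta}$ be the maximum of the uniform norms of the derivatives of $g$ of orders $0,\dots,\lceil\beta\rceil-1$ and of the $(\beta-\lceil\beta\rceil+1)$-Hölder constants of those of highest order. Let $\Sigma$ be the set of densities on the cube with $\|f\|_{C^\beta}\le L$. We consider three submodels.

- **Orthant dependence** [13]. The model $\Sigma^{od}$ requires $\mathbb P(X\le x)\ge\prod_i\mathbb P(X^{(i)}\le x_i)$ for all $x$, and the same for upper orthants.
- **Association** [9]. The model $\Sigma^{as}$ requires $\operatorname{Cov}(u(X),v(X))\ge0$ for all bounded coordinatewise nondecreasing $u,v$.
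- **Total positivity** [10]. The model $\Sigma^{tp}$ requires $f\ge1/L$ and $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$ for all $x,y$.

One has $\Sigma^{tp}\subset\Sigma^{as}\subset\Sigma^{od}\subset\Sigma$. Nondecreasing functions of independent variables are associated (Harris' inequality), and independent associated vectors are jointly associated [9]. In particular, association covers monotone factor models with any number of independent factors.

Inside a given model we consider two kinds of hypotheses.

- For a partition $\mathcal P$ of $\{1,\dots,d\}$, the hypothesis $H_{\mathcal P}$ says that $f=\bigotimes_{I\in\mathcal P}f_I$.
- The hypothesis $H^k$ says that $f$ is positive and Markov with respect to some unknown undirected graph whose cliques have at most $k$ vertices.

### 1.2 Minimax approach

Put $\varphi_n(k)=n^{-\beta/(2\beta+k)}$. The minimax rate on $\Sigma$ in $L_p$, $1\le p\le2$, is $\varphi_n(d)$. We shall see that it is the same on $\Sigma^{as}$, and also on $\Sigma^{tp}$ when $\beta\ge2$. A confidence ball of deterministic radius therefore gains nothing from these constraints.

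### 1.3 Adaptive approach

Estimators can adapt to an independence structure [15], and clique-dimensional estimation rates are known for positive Markov densities [20]. These results do not provide an observable accuracy. Observable accuracy is the subject of [14, 12, 21], and of the theory of confidence balls of Robins and van der Vaart [18] and Bull and Nickl [5]. On a smoothness ball it is limited by the testing rate $n^{-2\beta/(4\beta+d)}$; see also [1, 3]. Confidence bands cannot adapt at all on such balls [16], although shape constraints allow univariate bands to adapt to smoothness [8].

Uncorrelated associated variables are independent, and covariances control their characteristic functions and Lipschitz functions (Newman [17]; see also [4]). Tests against positive dependence have been studied for contiguous alternatives [2] and for ferromagnetic Ising models [7]. We know of no earlier determination of the minimax rate for testing independence, or for adaptive confidence sets, over smooth associated densities.

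Several tools are borrowed. Our quadratic statistic is that of [18]. Lemma 4.1 combines Newman's comparison argument and the Khintchine argument behind Littlewood's mixed-norm inequality with a slicing of the cube. Inequality (5.3) is an elementary quantitative form of Harris' inequality, in the spirit of Talagrand [19].

### 1.4 Organization of the paper

Section 2 gives the optimality criterion and Section 3 the results. Section 4 contains preliminary lemmas. The theorems are proved in Sections 5 and 6.

## 2 Minimax risks with random normalizing factors

Fix $q>0$, $a_0>0$ and levels $n^{-a_0}\le\alpha_n\le1/4$. Put $t_n=\log(2/\alpha_n)$. Consider a model $\Sigma'$, a hypothesis $\Sigma_0\subset\Sigma'$ and a norm $\|\cdot\|$. An RNF is a positive statistic $\rho_n$. Its risk with an estimator $\tilde f_n$, and its characteristic, are

$$R_n(\tilde f_n,\rho_n)=\sup_{f\in\Sigma'}\mathbb E_f\big(\rho_n^{-1}\|\tilde f_n-f\|\big)^q,$$

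$$x_n(\rho_n)=\inf\Big\{x>0:\ \inf_{f\in\Sigma_0}\mathbb P_f(\rho_n\le x)\ge1-\alpha_n\Big\}.$$

**Definition 2.1.** A sequence $r_n$ is the *optimal random rate* if the following hold.

(i) Some pair $(f_n^*,\rho_n^*)$ satisfies $\limsup_nR_n(f_n^*,\rho_n^*)<\infty$ and $x_n(\rho_n^*)\le r_n$ for large $n$.

(ii) If $x_n(\rho_n)/r_n\to0$, then $\inf_{\tilde f_n}R_n(\tilde f_n,\rho_n)\to\infty$.

The factor $\rho_n^*$ is then $\alpha_n$-optimal in the sense of [12]. If the risk is at most $M$, the ball with center $f_n^*$ and radius $(M/\gamma)^{1/q}\rho_n^*$ covers $f$ with probability at least $1-\gamma$. This holds on the whole model, whether or not the hypothesis is true.

Below, $c$ and $C$ are positive constants depending only on the fixed parameters, including $d$. The sample size is always taken large enough.

## 3 Main results

Put

$$\zeta_n(D)=\Big(\frac{\sqrt{t_n}}n\Big)^{\frac{2\beta}{4\beta+D}},\qquad \xi_n(k)=\Big(\frac{t_n}n\Big)^{\frac{\beta}{2\beta+k+3}}.$$

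Order the blocks $I_1,\dots,I_b$ of $\mathcal P$ so that their sizes satisfy $k_1\ge\dots\ge k_b$. Let $J_j=I_1\cup\dots\cup I_j$ and $D_j=|J_j|$. Define

$$r_n(\mathcal P)=\varphi_n(k_1)\vee\max_{2\le j\le b}\min\{\xi_n(k_j),\zeta_n(D_j)\}.\tag{3.1}$$

Let $j^*$ be the largest $j\ge2$ with $\zeta_n(D_j)\le\xi_n(k_j)$, and put $j^*=1$ if there is none.

We use tensor products of sufficiently regular scaling functions on the interval [6]. For each dimension $r$ and each dyadic $h\le h_0$, they form an orthonormal family of $C^1$ functions $\phi_s$, $s\in\{0,\dots,h^{-1}-1\}^r$. The function $\phi_s$ is supported within distance $Ch$ of $hs$, and

$$\|\phi_s\|_\infty+h\|\nabla\phi_s\|_\infty\le Ch^{-r/2},\qquad \|g-\Pi_hg\|_\infty\le C\|g\|_{C^\beta}h^\beta.\tag{3.2}$$

Here $\Pi_h$ is the projection with kernel $K_h(x,y)=\sum_s\phi_s(x)\phi_s(y)$.

Split the sample into two parts of size $n'=\lfloor n/2\rfloor$. For each set $I$, average $K_h(X_l^I,\cdot)$ over the first part, with $h^\beta\asymp\varphi_n(|I|)$. Truncate the result to $[0,L]$ and call it $\hat f_I$.

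For a partition $\mathcal P$, let $\hat\gamma_j$ be the sample covariance of $S_{I_j}$ and $S_{J_{j-1}}$. If $j^*\ge2$, put $J=J_{j^*}$ and $g=\bigotimes_{j\le j^*}\hat f_{I_j}$, take $h^\beta\asymp\zeta_n(D_{j^*})$, and compute from the second part

$$T_n=\frac1{n'(n'-1)}\sum_{l\ne l'}\big\langle K_h(X_l^J,\cdot)-\Pi_hg,\ K_h(X_{l'}^J,\cdot)-\Pi_hg\big\rangle.\tag{3.3}$$

Given a large constant $\Lambda$, *accept* $\mathcal P$ if

$$|\hat\gamma_j|\le\Lambda\sqrt{t_n/n}\ \text{ for all }j>j^*,\qquad\text{and}\qquad T_n\le\Lambda r_n^2(\mathcal P)\ \text{ when }j^*\ge2.$$

The partition with one block is always accepted. Let $\hat{\mathcal P}$ minimize $r_n(\mathcal P)$ among accepted partitions, and set

$$f_n^*=\bigotimes_{I\in\hat{\mathcal P}}\hat f_I,\qquad\rho_n^*=r_n(\hat{\mathcal P}).$$

**Theorem 3.1.** *Let $1\le p\le2$ and $\beta(p-1)<2$. In the model $\Sigma^{as}$ with $L_p$ loss, the optimal random rate for $H_{\mathcal P}$ is $r_n(\mathcal P)$. The pair $(f_n^*,\rho_n^*)$ attains it for all partitions simultaneously.*

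The theorem covers total variation for every $\beta>0$, and $L_2$ for $\beta<2$. We have not determined the $L_2$ rate for $\beta\ge2$.

For fixed $\alpha$, (3.1) gives the exponent $\kappa$ of the abstract. Since $\kappa\le k_1+3$, certification costs at most three dimensions, however large $d$ is. For mutual independence and every $d\ge8$, the optimal random rate is $n^{-\beta/(2\beta+4)}$, and sample covariances suffice to certify it.

The next result shows that the gain is lost if either the model or the hypothesis is enlarged.

**Theorem 3.2.** *Consider $L_p$ loss with $1\le p\le2$, and any $\beta>0$.*

(a) *In $\Sigma^{od}$, as in $\Sigma$, the optimal random rate for $H_{\mathcal P}$ is $\varphi_n(k_1)\vee\zeta_n(d)$.*

(b) *In $\Sigma^{as}$, for the hypothesis $H^k$ with $k\ge2$, property* (ii) *holds with $r_n=\zeta_n(d)$.*

The statement on $\Sigma$ is essentially that of [21, 18]; the new part of (a) is the lower bound within $\Sigma^{od}$.

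Total positivity removes the obstacle in (b). Define

$$w(x)=\prod_{i=1}^d\sqrt{x_i(1-x_i)},\qquad\|g\|_w=\sup_xw(x)|g(x)|.$$

**Theorem 3.3.** *In the model $\Sigma^{tp}$, consider either $L_1$ loss with $r_{n,k}=\varphi_n(k)$, or the loss $\|\cdot\|_w$ with $r_{n,k}=(\log n/n)^{\beta/(2\beta+k)}$. In each case, one pair satisfies* (i) *with rate $r_{n,k}$ for all the hypotheses $H^k$, $1\le k\le d$. If $k=1$ or $\beta\ge2$, this is the optimal random rate.*

The second loss gives an honest confidence band. On compact subsets of the open cube, its width is that of a $k$-dimensional problem.

For $L_1$ loss and fixed $\alpha$, the table gives $\kappa$ in the optimal random rate $n^{-\beta/(2\beta+\kappa)}$.

| Model | Mutual independence | $H_{\mathcal P}$ | $H^k$, $k\ge2$ |
|---|---|---|---|
| $\Sigma$, $\Sigma^{od}$ | $d/2$ | $k_1\vee d/2$ | at least $d/2$ |
| $\Sigma^{as}$ | $\min(4,d/2)$ | $k_1\vee\max_{j\ge2}\min(k_j+3,D_j/2)$ | at least $d/2$ |
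| $\Sigma^{tp}$, $\beta\ge2$ | $1$ | $k_1$ | $k$ |

## 4 Preliminary results

**Lemma 4.1.** *Let $f\in\Sigma^{as}$, $p\ge1$ and $\beta(p-1)<2$. Let $I,J$ be disjoint nonempty sets, $k=|I|$ and $\gamma=\operatorname{Cov}(S_I,S_J)$. Then*

$$\|f_{I\cup J}-f_I\otimes f_J\|_p\le C\gamma^{\frac{2\beta}{2\beta+k+3}}.$$

The exponent does not depend on $|J|$.

**Proof.** If $\bar u\pm u$ and $\bar v\pm v$ are nondecreasing, then

$$\operatorname{Cov}(u,v)\le\operatorname{Cov}(\bar u,\bar v).\tag{4.1}$$

Indeed, twice the difference equals $\operatorname{Cov}(\bar u+u,\bar v-v)+\operatorname{Cov}(\bar u-u,\bar v+v)$.

Put $g=f_{I\cup J}-f_I\otimes f_J$. Define

$$u_s=h^{k/2}\phi_s(X^I),\qquad v_t=h^{|J|/2}\phi_t(X^J),\qquad c_{st}=\operatorname{Cov}(u_s,v_t).$$

By (3.2) and the size of the supports, $\|\Pi_hg\|_1\le C\sum_{s,t}|c_{st}|$.

Divide the indices $s$ into the layers $\mathcal L_l=\{s:\sum_is_i=l\}$. Each layer has at most $h^{-(k-1)}$ elements. With independent random signs $\varepsilon_s$, the Cauchy–Schwarz and Khintchine inequalities give

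$$\sum_t\sum_{s\in\mathcal L_l}|c_{st}|\le Ch^{-(k-1)/2}\,\mathbb E_\varepsilon\sum_t\Big|\sum_{s\in\mathcal L_l}\varepsilon_sc_{st}\Big|.\tag{4.2}$$

For fixed $\varepsilon$, the last sum over $t$ equals $\operatorname{Cov}(u,v)$, where $u=\sum_{s\in\mathcal L_l}\varepsilon_su_s$ and $v=\sum_t\pm v_t$ for suitable signs. The supports have bounded overlap, so $u$ and $v$ have partial derivatives bounded by $C/h$. Moreover, $u$ vanishes outside the slab $|S_I-lh|\le C_1h$.

Let $\chi_l$ be a primitive of the indicator of $[lh-C_1h,lh+C_1h]$. Then (4.1) applies with $\bar u=Ch^{-1}\chi_l(S_I)$ and $\bar v=Ch^{-1}S_J$, and yields

$$\operatorname{Cov}(u,v)\le Ch^{-2}\operatorname{Cov}(\chi_l(S_I),S_J).$$

The function $\sum_l\chi_l$ has slope at most $2C_1+1$. Hence association gives $\sum_l\operatorname{Cov}(\chi_l(S_I),S_J)\le C\gamma$. Summing (4.2) over $l$, we obtain

$$\|\Pi_hg\|_1\le C\gamma h^{-(k+3)/2}.\tag{4.3}$$

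Now write $g=\sum_hg_h$, where $g_{h_0}=\Pi_{h_0}g$ and $g_h=(\Pi_h-\Pi_{2h})g$ for dyadic $h<h_0$. Since $\|g\|_{C^\beta}\le C$, we have $\|g_h\|_\infty\le Ch^\beta$. Interpolation with (4.3) gives

$$\|g_h\|_p\le C\min\Big\{h^\beta,\ \big(\gamma h^{\beta(p-1)-(k+3)/2}\big)^{1/p}\Big\}.$$

The second exponent of $h$ is negative, and the two bounds meet at $h^{\beta+(k+3)/2}=\gamma$. Summing the two geometric series proves the lemma. ■

**Lemma 4.2.** *Let $Y_1,\dots,Y_{n'}$ be independent with density $F\le L$ on $[0,1]^r$, and let $g$ be a fixed function bounded by $C$. Suppose that $n^c\le h^{-r}\le n^{2-c}$ and $1\le u\le\log^2n$. Define $T_n$ by (3.3) from the $Y_l$, and put $D=\|\Pi_h(F-g)\|_2$. With probability at least $1-Ce^{-u}$,*

$$\Big\|\frac1{n'}\sum_lK_h(Y_l,\cdot)-\Pi_hF\Big\|_2^2\le\frac{C}{nh^r},\qquad|T_n-D^2|\le\frac{D^2}2+\frac{C\sqrt{uh^{-r}}}n.$$

**Proof.** We use the inequality of Giné, Latała and Zinn [11]. For a bounded symmetric kernel with $\mathbb EH(y,Y_1)=0$ for all $y$, with probability at least $1-Ce^{-u}$,

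$$\Big|\sum_{l\ne l'}H(Y_l,Y_{l'})\Big|\le C\big(nA_1u^{1/2}+nA_2u+n^{1/2}A_3u^{3/2}+A_4u^2\big).$$

Here $A_1^2=\mathbb EH^2(Y_1,Y_2)$, $A_2$ is the operator norm of $H$ on $L_2(F)$, $A_3^2=\sup_y\mathbb EH^2(y,Y_1)$, and $A_4=\|H\|_\infty$.

Take $H(Y_l,Y_{l'})=\langle Z_l,Z_{l'}\rangle$, where $Z_l=K_h(Y_l,\cdot)-\Pi_hF$. We have $\|Z_l\|_2^2\le Ch^{-r}$, and $\mathbb E\langle Z_l,e\rangle^2\le L\|e\|_2^2$ for every $e$. Thus $A_2\le L$ and $A_1^2,A_3^2,A_4\le Ch^{-r}$. In the stated range the first term dominates, so the sum is at most $Cn\sqrt{uh^{-r}}$. Adding the diagonal terms proves the first assertion.

For the second, put $e=\Pi_h(F-g)$, which is bounded by $C$. Then

$$T_n-D^2=\frac{1}{n'(n'-1)}\sum_{l\ne l'}\langle Z_l,Z_{l'}\rangle+\frac2{n'}\sum_l\big(e(Y_l)-\mathbb Ee(Y_l)\big).$$

Bernstein's inequality bounds the last term by $C(D\sqrt{u/n}+u/n)\le D^2/2+Cu/n$. Since $u\le h^{-r}$, the result follows. ■

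## 5 Proof of Theorems 3.1 and 3.2

### 5.1 Upper bound

Let $\gamma_j=\operatorname{Cov}(S_{I_j},S_{J_{j-1}})$ and $1\le u\le\log^2n$. Apply Hoeffding's inequality and Lemma 4.2, conditionally on the first subsample in the case of $T_n$. On an event $\mathcal E_u$ of probability at least $1-C_2e^{-u}$, we have for all sets and partitions

$$\|\hat f_I-f_I\|_2\le C\varphi_n(|I|),\qquad|\hat\gamma_j-\gamma_j|\le C\sqrt{u/n},$$

$$|T_n-D^2|\le D^2/2+C\sqrt{u/t_n}\,\zeta_n^2(D_{j^*}).$$

Here $D=\|\Pi_h(f_{J_{j^*}}-\bigotimes_{j\le j^*}\hat f_{I_j})\|_2$. All factors are bounded by $L$, so a product of the $\hat f_{I_j}$ is within $C\varphi_n(k_1)$ in $L_2$ of the corresponding product of the $f_{I_j}$. By the definition of $j^*$,

$$\xi_n(k_j)\le r_n(\mathcal P)\ \text{ for }j>j^*,\qquad\zeta_n(D_{j^*})\le r_n(\mathcal P)\ \text{ if }j^*\ge2.$$

**The characteristic.** Suppose that $H_{\mathcal P}$ holds, and take $u=t_n+\log C_2\le Ct_n$. All the $\gamma_j$ vanish, and $D\le C\varphi_n(k_1)$ on $\mathcal E_u$. If $\Lambda$ is large enough, $\mathcal P$ is therefore accepted on $\mathcal E_u$. Hence $x_n(\rho_n^*)\le r_n(\mathcal P)$.

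**The risk.** Let $f\in\Sigma^{as}$ be arbitrary, and suppose that $\mathcal P$ is accepted on $\mathcal E_u$. For $j>j^*$ we have $\gamma_j\le C\sqrt{ut_n/n}$. Lemma 4.1 then gives

$$\|f_{J_j}-f_{J_{j-1}}\otimes f_{I_j}\|_p\le C\sqrt u\,\xi_n(k_j).$$

If $j^*\ge2$, acceptance also gives $D\le C\sqrt u\,r_n(\mathcal P)$. By (3.2),

$$\Big\|f_{J_{j^*}}-\bigotimes_{j\le j^*}f_{I_j}\Big\|_2\le D+C\varphi_n(k_1)+C\zeta_n(D_{j^*})\le C\sqrt u\,r_n(\mathcal P).$$

Telescoping over the blocks yields $\|f-\bigotimes_j\hat f_{I_j}\|_p\le C\sqrt u\,r_n(\mathcal P)$.

Apply this to $\hat{\mathcal P}$. For $1\le u\le\log^2n$, the ratio $\|f_n^*-f\|_p/\rho_n^*$ exceeds $C\sqrt u$ with probability at most $C_2e^{-u}$. It never exceeds $C\sqrt n$. All its moments are therefore bounded, which proves (i) in Theorem 3.1.

For Theorem 3.2(a), use $j^*=b$ and replace $r_n(\mathcal P)$ by $\varphi_n(k_1)\vee\zeta_n(d)$. Lemma 4.1 is then not needed, so the proof is valid on all of $\Sigma$. ■

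### 5.2 Lower bound

#### 5.2.1 Construction of the families of densities

The difficulty is to perturb a product density while preserving association, which imposes one inequality for every pair of increasing sets. We do this by adding a weak common factor.

We work on $[0,1]^r$ with $r\le d$. The remaining coordinates will be independent and uniform. Fix a smooth nonzero function $\psi$ supported in $(0,1)$, with $|\psi|\le1$ and $\int\psi=0$. For an integer $m$, put $h=1/(3m)$, $N=m^r$ and

$$\psi_s(x)=\prod_{i=1}^r\psi(x_i/h-s_i),\qquad\Psi_v=\sum_sv_s\psi_s,$$

where $s\in\{m,\dots,2m-1\}^r$ and $v\in\{-1,1\}^N$. The function $\Psi_v$ is supported in $Q=[1/3,2/3]^r$ and integrates to zero in each coordinate. It satisfies $|\Psi_v|\le1$ and $\|\Psi_v\|_{C^\beta}\le Ch^{-\beta}$.

Suppose that $\{1,\dots,r\}$ is divided into at least two blocks, the smallest of size $k$. Take independent symmetric signs: one sign $Z_I$ for each block, and a common sign $Z_0$. With $\ell(y)=2y-1$ and $\lambda,\delta\in[0,1/4]$, define

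$$g_{\lambda,\delta}(x)=\mathbb E\prod_I\prod_{i\in I}\big(1+(\lambda Z_I+\delta Z_0)\ell(x_i)\big),\qquad g^\star_\lambda(x)=\prod_{i=2}^r\big(1+\lambda\ell(x_1)\ell(x_i)\big).$$

These densities lie between $2^{-r}$ and $2^r$, and are within $C(\lambda+\delta)$ of $1$ in $C^\beta$. The blocks are independent under $g_{\lambda,0}$, and $g_\lambda^\star$ is Markov with respect to a star. Since $g_{\lambda,\delta}$ is an even polynomial in $\delta$,

$$\|g_{\lambda,\delta}-g_{\lambda,0}\|_\infty\le C\delta^2.\tag{5.1}$$

**Lemma 5.1.** *There are $c_*>0$ and sets $V_m\subset\{-1,1\}^N$ with $2^{-N}|V_m|\to1$ such that the following hold for $0\le a\le2^{-r}$.*

(a) *If $a\le c_*\lambda^2$ and $ah^{(k+3)/2}\le c_*\delta^2$, then $g_{\lambda,\delta}+a\Psi_v$ is associated for all $v\in V_m$.*

(b) *If $ah^r\le c_*\delta^2$, then $g_{0,\delta}+a\Psi_v$ is orthant dependent for all $v$.*

(c) *If $a\le c_*\lambda^2$, then $g_\lambda^\star+a\Psi_v$ is associated for all $v$.*

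**Lemma 5.2.** *There is $c_0>0$ with the following property. Let $h\to0$ and $2^{-N}|V|\to1$, and let $g,g_0\ge2^{-r}$ be densities, possibly depending on $n$. Suppose that $f_v=g+a\Psi_v$ belongs to the model for all $v\in V$, where $0<na^2h^r\le c_0$. Suppose also that one of the following holds:*

(A) *all the $f_v$, $v\in V$, belong to $\Sigma_0$;*

(B) *$g_0\in\Sigma_0$ and $n\|g-g_0\|_\infty^2+n^2a^4h^r\le c_0t_n$.*

*Then* (ii) *holds with $r_n=a$, for every $L_p$ loss with $p\ge1$.*

#### 5.2.2 Proof of the lower bound

Fix $\lambda>0$ small, and take $a=\sigma h^\beta$ with a sufficiently small constant $\sigma$. All the densities below then belong to $\Sigma$ and are at least $1/L$. By passing to subsequences, it suffices to treat each term of a maximum separately.

**The term $\varphi_n(k_1)$.** Work on the block $I_1$, with $h^\beta\asymp\varphi_n(k_1)$. If $k_1=1$, take $g=1$. Otherwise take $g=g_{\lambda,\lambda}$, built on singleton blocks, and apply Lemma 5.1(a). The $f_v$ are associated and satisfy $H_{\mathcal P}$. Also $na^2h^{k_1}\le C\sigma^2$, so Lemma 5.2(A) applies.

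**The other terms of (3.1).** Fix $j\ge2$ and use the blocks $I_1,\dots,I_j$, so that $r=D_j$ and $k=k_j$. Choose

$$h^\beta\asymp\min\{\xi_n(k),\zeta_n(r)\},\qquad\delta^2=ah^{(k+3)/2}/c_*,\qquad g=g_{\lambda,\delta},\qquad g_0=g_{\lambda,0}.$$

By Lemma 5.1(a), $g_0$ and the $f_v$, $v\in V_m$, are associated. The density $g_0$ satisfies $H_{\mathcal P}$. By (5.1) and the choice of $h$,

$$n\|g-g_0\|_\infty^2\le C\sigma^2nh^{2\beta+k+3}\le C\sigma^2t_n,\qquad n^2a^4h^r\le C\sigma^4t_n.$$

Finally, $na^2h^r\le C\sqrt{t_nh^r}\to0$. Lemma 5.2(B) completes the proof of Theorem 3.1.

**Theorem 3.2.** Take $r=d$ and $h^\beta\asymp\zeta_n(d)$. For (a), use $g_0=1$ and $g=g_{0,\delta}$ with $\delta^2=ah^d/c_*$; then $n\|g-g_0\|_\infty^2\to0$. For (b), use $g=g_0=g_\lambda^\star$. Parts (b) and (c) of Lemma 5.1 place these families in the respective models, and Lemma 5.2(B) applies. ■

#### 5.2.3 Proofs of the lemmas

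**Proof of Lemma 5.1.** A set is called increasing if its indicator is nondecreasing. It suffices to check association on indicators of increasing Borel sets.

*Step 1: choice of the signs.* Let $V_m$ be the set of $v$ such that

$$\Big|\int_{A\times B}\Psi_v(x_I,x_J,z)\,dx_I\,dx_J\Big|\le C_3h^{(k+3)/2}\tag{5.2}$$

for all distinct blocks $I,J$, all increasing $A\subset[0,1]^I$ and $B\subset[0,1]^J$, and all values $z$ of the other coordinates. We show that $2^{-N}|V_m|\to1$ if $C_3$ is large.

Suppose that $|I|\le|J|$, and put $M=m^{|I|-1}$ and $M'=m^{|J|-1}$. Say that $A$ *cuts* a cell if it contains the top corner of the cell but not the bottom corner. Cells that are not cut contribute zero to (5.2).

Each diagonal $\{s+j(1,\dots,1):j\in\mathbb Z\}$ contains at most one cut cell. So $A$ cuts at most $rM$ cells, and $B$ cuts at most $rM'$. The left side of (5.2) is therefore at most

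$$h^{|I|+|J|}\max_{\varepsilon,\varepsilon'}\Big|\sum_{s,t}\varepsilon_s\varepsilon'_t\,v_{(s,t,s')}\Big|.$$

Here $s,t$ run over the cut cells, $s'$ is the cell of $z$, and $\varepsilon,\varepsilon'$ are sign vectors.

We claim that the maximum is at most $C_4M'\sqrt M$, for all $A,B,z$, with probability tending to one under uniform $v$. This always holds if $|I|=1$.

Let $|I|\ge2$. The cut cells are determined by the trace of $A$ on the grid of corners. Each planar slice of this trace is a staircase, so there are at most $4^{(m+1)^{|I|-1}}$ traces. Altogether there are at most $m^re^{CM'}$ choices of cut cells, signs and $s'$. For each choice, Hoeffding's inequality bounds the probability of exceeding $C_4M'\sqrt M$ by $2\exp(-C_4^2M'/(2r^2))$. Since $M'\ge m$, a union bound proves the claim.

Finally, $h^{|I|+|J|}M'\sqrt M\le h^{(|I|+3)/2}\le h^{(k+3)/2}$, which gives (5.2).

*Step 2: a lower bound on covariances under $g=g_{\lambda,\delta}$.* For an increasing set $A\subset[0,1]^r$, put

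$$e_i(A)=\int_A\ell(x_i)\,dx,\qquad e_I(A)=\sum_{i\in I}e_i(A),\qquad e(A)=\sum_{i=1}^re_i(A).$$

A line in direction $i$ meets $A$ in an interval from some $y$ to $1$, and $\int_y^1\ell=y(1-y)$. Thus, under Lebesgue measure, resampling coordinate $i$ changes $\mathbf 1_A$ with probability $2e_i(A)$. The Efron–Stein inequality gives $|A|(1-|A|)\le e(A)$.

Let $F_A(\theta)=\int_A\prod_i(1+\theta_i\ell(x_i))\,dx$. On $[-1/2,1/2]^r$ we have $\partial_iF_A\ge2^{-r}e_i(A)$. In the representation of $g$ by random signs, it follows that

$$\mathbb E[Z_I\mathbf 1_A(X)]\ge2^{-r}\lambda e_I(A),\qquad\mathbb E[Z_0\mathbf 1_A(X)]\ge2^{-r}\delta e(A).$$

The law with density $1+\theta\ell$ increases stochastically with $\theta$. So $X$ is a nondecreasing function of the signs and of independent uniform variables. Let $Z$ be any one of the signs. Harris' inequality, applied conditionally on $Z$, gives

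$$\operatorname{Cov}_g(\mathbf 1_A,\mathbf 1_B)\ge\operatorname{Cov}\big(\mathbb E[\mathbf 1_A|Z],\mathbb E[\mathbf 1_B|Z]\big)=\mathbb E[Z\mathbf 1_A]\,\mathbb E[Z\mathbf 1_B].$$

Choose blocks $I,J$ with $e_I(A)\ge e(A)/r$ and $e_J(B)\ge e(B)/r$. Averaging the bounds for $Z_I$, $Z_J$ and $Z_0$, we obtain

$$\operatorname{Cov}_g(\mathbf 1_A,\mathbf 1_B)\ge c\big\{\lambda^2e(A)e_I(B)+\lambda^2e(B)e_J(A)+\delta^2e(A)e(B)\big\}.\tag{5.3}$$

*Step 3: proof of* (a). Let $\mu$ be the signed measure with density $a\Psi_v$. Adding it to $g$ changes the covariance by

$$\Delta=\mu(A\cap B)-\mu(A)\mathbb P_g(B)-\mu(B)\mathbb P_g(A)-\mu(A)\mu(B).$$

We show that $|\Delta|$ does not exceed the right side of (5.3).

Freeze $x_J$ at a uniformly chosen value. On average this changes $A$ on a set of measure at most $2e_J(A)$. Hence some increasing set $A'$, not depending on $x_J$, satisfies $|A\triangle A'|\le2e_J(A)$. Likewise, some increasing set $B'$, not depending on $x_I$, satisfies $|B\triangle B'|\le2e_I(B)$. Since $\mu(A')=\mu(B')=0$,

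$$|\mu(A)|\le2ae_J(A),\qquad|\mu(B)|\le2ae_I(B).\tag{5.4}$$

Suppose first that $\mathbf 1_B$ equals a constant $\iota$ on $Q$. Then $\Delta=\mu(A)(\iota-\mathbb P_g(B))$. The set $\{\mathbf 1_B=\iota\}$ has measure at least $3^{-r}$, so

$$|\iota-\mathbb P_g(B)|\le6^r|B|(1-|B|)\le6^re(B).$$

Thus $|\Delta|\le Ca\,e(B)e_J(A)$, which suffices because $a\le c_*\lambda^2$. The case where $\mathbf 1_A$ is constant on $Q$ is symmetric.

In the remaining case, both sets contain $[2/3,1]^r$ and miss $[0,1/3]^r$. Hence $e(A),e(B)\ge9^{-r}$.

If $I=J$, the right side of (5.3) is at least $c\lambda^2$, while $|\Delta|\le4a$.

If $I\ne J$, fix the coordinates outside $I\cup J$. The corresponding section of $A'\cap B'$ is the product of an increasing subset of $[0,1]^I$ and one of $[0,1]^J$. So (5.2) gives $|\mu(A'\cap B')|\le C_3ah^{(k+3)/2}$. Together with (5.4) and the bounds on the symmetric differences, this yields

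$$|\Delta|\le Ca\big\{e_J(A)+e_I(B)+h^{(k+3)/2}\big\}.$$

For small $c_*$, this is again dominated by (5.3).

*Step 4: proof of* (b). The perturbation does not change the univariate marginals. It gives mass zero to an orthant with vertex outside $Q$. To an orthant with vertex $x\in Q$ it gives mass at most $ah^r$ in absolute value, since only one cell contributes.

For $x\in Q$, apply (5.3) with $\lambda=0$ to $A=\{y:y_1>x_1\}$ and $B=\{y:y_i>x_i\text{ for all }i\ge2\}$. We have $e(A),e(B)\ge c$, and $g$ is associated. Therefore

$$\mathbb P_g(A\cap B)\ge\prod_i\mathbb P_g(X^{(i)}>x_i)+c\delta^2.$$

The last term absorbs $ah^r$. Lower orthants are treated by applying (5.3) to the complements of the two corresponding decreasing sets.

*Step 5: proof of* (c). Let $g=g_\lambda^\star$. It is enough to prove

$$\operatorname{Cov}_g(\mathbf 1_A,\mathbf 1_B)\ge c\lambda^2e(A)e(B),\tag{5.5}$$

since Step 3 then applies with $I=J=\{1,\dots,r\}$.

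Put $u_A(y)=\mathbb P_g(A\mid X^{(1)}=y)$. This function is nondecreasing, and $X^{(1)}$ is uniform. We have

$$\operatorname{Cov}_g(\mathbf 1_A,\mathbf 1_B)\ge\operatorname{Cov}(u_A,u_B)\ge\int\ell u_A\int\ell u_B.$$

The first inequality is Harris' inequality given $X^{(1)}$. By bilinearity, the second reduces to indicators of $(y,1]$ and $(y',1]$ with $y\le y'$. For these it reads $y(1-y')\ge y(1-y)y'(1-y')$.

Let $A_y$ be the section of $A$ at $x_1=y$, so that $u_A(y)=F_{A_y}(\lambda\ell(y),\dots,\lambda\ell(y))$. Change first the parameter and then the section. Both changes have the same sign, so

$$|u_A(y)-u_A(y')|\ge c\lambda|y-y'|\,e(A_y)+c\big||A_y|-|A_{y'}|\big|.$$

Multiply by $|y-y'|$ and integrate. For nondecreasing $u$, one has $\int\ell u=\iint|y-y'|\,|u(y)-u(y')|\,dy\,dy'$. We obtain

$$\int\ell u_A\ge c\lambda\sum_{i\ge2}e_i(A)+ce_1(A),$$

and (5.5) follows. ■

**Proof of Lemma 5.2.** Suppose that $x_n(\rho_n)=o(a)$. Choose $x'_n>x_n(\rho_n)$ with $x_n'=o(a)$, and put $\mathcal B_n=\{\rho_n\le x'_n\}$. Let $\bar{\mathbb P}$ be the law obtained by drawing $v$ uniformly from $V$ and then sampling from $f_v$.

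We first show that $\bar{\mathbb P}(\mathcal B_n)\ge1/4$. This is immediate under (A).

Under (B), let $\mathcal Z$ be the likelihood ratio of the mixture with respect to $g_0^{\otimes n}$. Write $[F,G]=\int FG/g_0$ and $G=g-g_0$. With $v,v'$ independent and uniform on the whole sign cube,

$$\mathbb E_{g_0}\mathcal Z^2\le(1+o(1))\,\mathbb E\exp\Big(n[G,G]+na\sum_s(v_s+v_s')[G,\psi_s]+na^2\sum_sv_sv'_s[\psi_s,\psi_s]\Big).$$

Here $|[G,\psi_s]|\le C\|G\|_\infty h^r$ and $[\psi_s,\psi_s]\le Ch^r$. By Hölder's inequality and $\cosh y\le e^{y^2/2}$, the expectation is at most

$$\exp\big\{C\big(n\|G\|_\infty^2(1+na^2h^r)+n^2a^4h^r\big)\big\}\le e^{t_n/3}$$

for small $c_0$. The Cauchy–Schwarz inequality and $\alpha_n\le1/4$ now give

$$\bar{\mathbb P}(\mathcal B_n^c)^2\le(1+o(1))\,\alpha_n(2/\alpha_n)^{1/3}\le\tfrac12+o(1),$$

as required.

Next, $\|f_v-f_{v'}\|_1$ is a constant multiple of $ah^r$ times the Hamming distance. For small $c_1$, the $f_v$ lying in an $L_1$ ball of radius $c_1a$ are at mutual Hamming distance at most $N/4$. Such a ball therefore has prior mass at most $2e^{-N/8}$. The mutual information between $v$ and the sample is at most $n\max_v\mathrm{KL}(f_v\|g)\le Cna^2\le Cc_0N$. For any estimator, Fano's inequality gives

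$$\bar{\mathbb P}\big(\|\tilde f_n-f_v\|_1\le c_1a\big)\le\frac{Cc_0N+\log2}{N/8-\log2}\le\frac18.$$

With probability at least $1/8$, we thus have both $\rho_n\le x'_n$ and an error above $c_1a$. Hence $R_n(\tilde f_n,\rho_n)\ge\frac18(c_1a/x_n')^q\to\infty$. ■

## 6 Proof of Theorem 3.3

### 6.1 Upper bound

We show that the distance between a totally positive density and a nearby Markov density is controlled by $k$-dimensional quantities.

Write $E_U$ for integration over the coordinates in $U$. For $L_1$ loss, define the seminorm

$$\mathcal N_k(F)=\max\Big\{\max_{|U|\le k}\|E_{U^c}F\|_1,\ \max_{i<j}\Big|\int\ell(x_i)\ell(x_j)F(x)\,dx\Big|\Big\}.$$

For the loss $\|\cdot\|_w$, take a grid $\mathcal X_n\subset(0,1)^d$ of mesh $n^{-\max(2,1/\beta)}$, and define

$$\mathcal N_k(F)=\max_{x,U,O}w(x)|\mathcal A_{U,O}F(x_U)|,\qquad\mathcal A_{U,O}F(x_U)=\frac1{|O|}\int_OF(x_U,y)\,dy.$$

The maximum is over $x\in\mathcal X_n$, $|U|\le k$, and the orthants $O=\prod_{i\notin U}O_i$ with $O_i\in\{[0,x_i],[x_i,1]\}$.

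In both cases $\mathcal N_k(F)\le C\|F\|$. For the second loss, this follows from the bound

$$\frac1x\int_0^x\frac{dy}{\sqrt{y(1-y)}}\le\frac2{\sqrt{x(1-x)}}$$

and its reflection.

**Lemma 6.1.** *There is $\eta>0$ with the following property. Let $f,g,\bar f\in\Sigma^{tp}$, where $g$ satisfies $H^k$ and $\|f-\bar f\|_\infty,\|g-\bar f\|_\infty\le\eta$. Then, for either loss,*

$$\|f-g\|\le C\mathcal N_k\big((f-g)/\bar f\big)+C/n.$$

**Proof.** Put $W=\log f-\log g$. If $i,j$ are not adjacent in the graph of $g$, the mixed differences of $\log g$ in these two coordinates vanish. Those of $\log f$ are nonnegative. Consequently

$$W(x_i,x_j)-W(y,x_j)-W(x_i,z)+W(y,z)\tag{6.1}$$

is zero or has the sign of $(x_i-y)(x_j-z)$, the other coordinates being fixed. Every set of more than $k$ coordinates contains such a pair. We claim that

$$\|W\|\le C\mathcal N_k(W)+C/n.\tag{6.2}$$

For $L_1$ loss, note that $(1-E_i)(1-E_j)W$ is the average of (6.1) over $y,z$. Integrate the absolute value of (6.1), using its known sign and $\int_0^1\operatorname{sgn}(x-y)\,dy=\ell(x)$. This gives

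$$\|(1-E_i)(1-E_j)W\|_1\le4\int\ell(x_i)\ell(x_j)W(x)\,dx.$$

Now expand $W=\sum_U\prod_{i\in U}(1-E_i)E_{U^c}W$. The terms with $|U|\le k$ have norm at most $2^d\|E_{U^c}W\|_1$. The other terms are controlled by the last display. This proves (6.2).

For the weighted loss, fix $x\in\mathcal X_n$ and consider $\mathcal A_{U,O}W(x_U)$ with $|U|>k$. Choose a nonadjacent pair $i,j\in U$. Average (6.1) over $O$, over $y\in[0,x_i]$ and over $z\in[0,x_j]$. This bounds $\mathcal A_{U,O}W(x_U)$ from below by a signed sum of three averages of the same kind with smaller $U$. Using $z\in[x_j,1]$ instead gives an upper bound of the same form. Starting from $U=\{1,\dots,d\}$, induction yields $w(x)|W(x)|\le3^d\mathcal N_k(W)$. Since $wW$ is Hölder of order $\min(\beta,1/2)$, (6.2) follows.

Finally, $W=(f-g)/\vartheta$ for a function $\vartheta$ between $f$ and $g$. Hence $|W-(f-g)/\bar f|\le L\eta|W|$, and (6.2) gives

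$$\|W\|\le C\mathcal N_k\big((f-g)/\bar f\big)+C\eta\|W\|+C/n.$$

Choose $\eta$ so that $C\eta\le1/2$, and use $|f-g|\le L|W|$. ■

**The pilot estimator.** Fix $\nu>\max(a_0,q/2)$. Let $\bar f$ be an $L_2$-nearest point to $\hat f_{\{1,\dots,d\}}$ in the compact set $\Sigma^{tp}$. By Lemma 4.2 and equicontinuity, $\|\bar f-f\|_\infty\le\eta$ with probability at least $1-n^{-\nu}$. Always, $0\le f/\bar f\le L^2$ and $\|f/\bar f\|_{C^\beta}\le C$.

**The $k$-dimensional estimates.** Given $\bar f$, we use the second subsample to estimate each quantity appearing in $\mathcal N_k(f/\bar f)$. Take $h^\beta\asymp r_{n,k}$, with the convention $K_h=1$ when $U$ is empty.

For $L_1$ loss, use the sample means of

$$K_h(X^U,\cdot)/\bar f(X)\qquad\text{and}\qquad\ell(X^{(i)})\ell(X^{(j)})/\bar f(X).$$

Their expected errors, in $L_1$ and in absolute value respectively, are at most $C(h^\beta+(nh^k)^{-1/2})$. Since $\|K_h(y,\cdot)\|_1\le C$, one observation changes each error by at most $C/n$. By the bounded differences inequality, all errors are at most $\Lambda r_{n,k}$ with probability at least $1-n^{-\nu}$, for a suitable constant $\Lambda$.

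For the weighted loss, use the sample mean of

$$\frac{K_h(X^U,x_U)\,\mathbf 1\{X^{U^c}\in O\}}{|O|\,\bar f(X)},$$

truncated to $[0,L^2]$. Before truncation its bias is at most $Ch^\beta$. The summands and their variances are bounded by $C/(h^k|O|)$. Put $z=\log n/(nh^k|O|)$. By Bernstein's inequality and a union bound over the grid, with probability at least $1-n^{-\nu}$ every error with $z\le1$ is at most $C(h^\beta+\sqrt z)$. For $z>1$ this bound follows from the truncation. Since $w(x)^2\le|O|$, all weighted errors are again at most $\Lambda r_{n,k}$.

**The procedure.** Call $g\in\Sigma^{tp}$ *$k$-admissible* if three conditions hold:

- $g$ satisfies $H^k$;
- $\|g-\bar f\|_\infty\le\eta$;
- each quantity appearing in $\mathcal N_k(g/\bar f)$ is within $\Lambda r_{n,k}$ of its estimate, in the sense just used.

Let $\hat k$ be the least $k$ for which such a $g$ exists. Take $f_n^*$ to be one of them, and put $\rho_n^*=r_{n,\hat k}$. If there is none, take $\hat k=d$ and $f_n^*=\bar f$. The sets involved are compact, so the choices can be made measurably.

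With probability at least $1-Cn^{-\nu}$, all the above error bounds hold. On this event, $f$ is $k$-admissible whenever it satisfies $H^k$, which it always does for $k=d$. Thus $x_n(\rho_n^*)\le r_{n,k}$ under $H^k$.

On the same event, for every $f\in\Sigma^{tp}$,

$$\mathcal N_{\hat k}\big((f-f_n^*)/\bar f\big)\le2\Lambda\rho_n^*.$$

Lemma 6.1 gives $\|f_n^*-f\|\le C\rho_n^*$. Off this event the normalized error is at most $C\sqrt n$. Since $\nu>q/2$, the risk is bounded.

### 6.2 Lower bound

Use the notation of Section 5.2.1 with $r=k$, $h^\beta\asymp r_{n,k}$ and $a=\sigma h^\beta$. Let $g$ be the density on $[0,1]^k$ proportional to $\exp(\lambda\sum_{i<j}x_ix_j)$, with $\lambda$ small. If $\beta\ge2$ and $\sigma$ is small, then for all $v\in[-1,1]^N$ and $i\ne j$,

$$\partial_i\partial_j\log(g+a\Psi_v)\ge\lambda-Cah^{-2}\ge0.$$

For $k=1$ there is no condition to check. Completed by independent uniform coordinates, these densities belong to $\Sigma^{tp}$ and satisfy $H^k$. Lemma 5.2(A) proves (ii) for $L_1$ loss.

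For the weighted loss, use the $N$ densities $g+a\psi_s$. Their mutual $\|\cdot\|_w$-distances are at least $ca$. The mutual information between a uniform index $s$ and the sample is at most $Cna^2h^k\le C\sigma^2\log N$. By Fano's inequality, for small $\sigma$ any estimator has error at least $ca/2$ with probability at least $1/2$.

If $x_n(\rho_n)<x_n'=o(a)$, then $\rho_n\le x_n'$ with probability at least $3/4$. The risk is therefore at least $\frac14(ca/(2x_n'))^q$, which tends to infinity. ■

## References

[1] E. Arias-Castro, B. Pelletier, V. Saligrama, Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. *J. Nonparametr. Stat.* **30** (2018), 448-471.

[2] K. Behnen, Asymptotic optimality and ARE of certain rank-order tests under contiguity. *Ann. Math. Statist.* **42** (1971), 325-329.

[3] T. B. Berrett, I. Kontoyiannis, R. J. Samworth, Optimal rates for independence testing via U-statistic permutation tests. *Ann. Statist.* **49** (2021), 2457-2490.

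[4] A. Bulinski, A. Shashkin, *Limit Theorems for Associated Random Fields and Related Systems.* World Scientific, 2007.

[5] A. D. Bull, R. Nickl, Adaptive confidence sets in $L^2$. *Probab. Theory Related Fields* **156** (2013), 889-919.

[6] A. Cohen, I. Daubechies, P. Vial, Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.* **1** (1993), 54-81.

[7] C. Daskalakis, N. Dikkala, G. Kamath, Testing Ising models. *IEEE Trans. Inform. Theory* **65** (2019), 6829-6852.

[8] L. Dümbgen, Optimal confidence bands for shape-restricted curves. *Bernoulli* **9** (2003), 423-449.

[9] J. D. Esary, F. Proschan, D. W. Walkup, Association of random variables, with applications. *Ann. Math. Statist.* **38** (1967), 1466-1474.

[10] S. Fallat, S. Lauritzen, K. Sadeghi, C. Uhler, N. Wermuth, P. Zwiernik, Total positivity in Markov structures. *Ann. Statist.* **45** (2017), 1152-1184.

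[11] E. Giné, R. Latała, J. Zinn, Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, Birkhäuser, 2000, 13-38.

[12] M. Hoffmann, O. V. Lepski, Random rates in anisotropic regression. *Ann. Statist.* **30** (2002), 325-396.

[13] E. L. Lehmann, Some concepts of dependence. *Ann. Math. Statist.* **37** (1966), 1137-1153.

[14] O. V. Lepski, How to improve the accuracy of estimation. *Math. Methods Statist.* **8** (1999), 441-486.

[15] O. V. Lepski, Multivariate density estimation under sup-norm loss: oracle approach, adaptation and independence structure. *Ann. Statist.* **41** (2013), 1005-1034.

[16] M. G. Low, On nonparametric confidence intervals. *Ann. Statist.* **25** (1997), 2547-2554.

[17] C. M. Newman, Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.* **74** (1980), 119-128.

[18] J. Robins, A. van der Vaart, Adaptive nonparametric confidence sets. *Ann. Statist.* **34** (2006), 229-253.

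[19] M. Talagrand, How much are increasing sets positively correlated? *Combinatorica* **16** (1996), 243-258.

[20] R. A. Vandermeulen, W. M. Tai, B. Aragam, Dimension-independent rates for structured neural density estimation. arXiv:2411.15095 (2024).

[21] A. F. Yodé, Multidimensional nonparametric density estimates: minimax risk with random normalizing factor. *Afr. Diaspora J. Math.* **10** (2010), no. 2, 27-57.
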